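# Fewer than √n Iterations in a Wide Neighborhood for Convex Quadratic Optimization with Sufficiently Perturbed Costs and Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract** We present an algorithm for linear and convex quadratic optimization in $n$ nonnegative variables, and for monotone linear complementarity problems. The constraint matrix and the positive semidefinite Hessian are arbitrary and are not perturbed. Only the costs and the bounds receive independent Gaussian noise of standard deviation $\sigma$. Let $R\ge\sigma$ and $\eta\in(0,1)$ be given, with $\kappa=\sigma\eta/R\ge n^{-1/10}$. Outside an event of probability $\eta$, if the perturbed problem has a primal-dual solution of norm at most $R\sqrt n$, the algorithm finds it exactly, in real arithmetic, using $\widetilde O(n^{16/33}\kappa^{-5/33})$ matrix-vector products and Newton steps. For fixed $\kappa$ this is polynomially below the classical $\sqrt n$. The algorithm guesses the optimal partition by a fixed-point iteration and then follows an adaptively weighted path in a wide neighborhood. We also give complementarity problems on which, under the same noise, following the ordinary central path in a small neighborhood takes $\Omega(\sqrt n/\log n)$ steps.

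**Keywords** Convex quadratic optimization · Interior-point method · Wide neighborhood · Smoothed analysis

**Mathematics Subject Classification** 90C20 · 90C33 · 90C51

## 1 Introduction

Let $A\in\mathbb R^{m\times n}$ have full row rank, and let $Q$ be symmetric positive semidefinite. We study the problem

$$\text{(P)}\qquad \min\ c^Tx+\tfrac12x^TQx,\qquad Ax=b,\quad x\ge0,$$

and its random perturbation

$$(\mathrm P_\sigma)\qquad \min\ (c+\sigma g'')^Tx+\tfrac12x^TQx,\qquad Ax=b,\quad x\ge-\sigma g',$$

where $g',g''$ are independent standard Gaussian vectors. Problem (P) is the diagonal case of convex quadratic semidefinite optimization (CQSDO), and $Q=0$ gives linear optimization.

Short-step interior-point methods need $O(\sqrt n)$ iterations to halve the duality gap [1,2]. Ai and Zhang [3] obtained this bound in a wide neighborhood, and Pirhaji et al. [4] obtained it for CQSDO in a 1-norm wide neighborhood. These results show that a wide neighborhood need not be slower than a small one. The practical experience that motivates them suggests that it should be faster.

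Bounds below $\sqrt n$ are known under structural assumptions. Vaidya and Atkinson [5] and Anstreicher [6] obtained $(mn)^{1/4}$ for linear optimization, and Lee and Sidford [7] obtained $\widetilde O(\sqrt m)$. Song and Zhang [8] extended the latter to semidefinite optimization. These give no gain in the exponent when $m$ and $n-m$ are both proportional to $n$. Other improvements concern special matrices, such as unit-capacity networks [9] and M-matrices [10].

The probabilistic analyses in [11,12] take the constraint matrix to be random and still have a factor of at least $\sqrt n$. The smoothed analyses of Spielman and Teng [13] and Dunagan et al. [14] perturb all the data of an arbitrary linear program and give $O(\sqrt n\log(n/\sigma))$ iterations. There the noise controls the logarithmic factor only.

Motivated by [3,4,14], we lower the exponent of $n$ without any assumption on $A$ or $Q$. Suppose that the slack and multiplier vectors of a solution of $(\mathrm P_\sigma)$ have joint Euclidean norm at most $R\sqrt n$, where $R\ge\sigma$ is known, and that $\kappa=\sigma\eta/R\ge n^{-1/10}$. Except with probability $\eta$, our algorithm finds this solution in

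$$\widetilde O\big(n^{16/33}\kappa^{-5/33}\big)$$

steps, where $\widetilde O$ hides powers of $\log n$. Each step is a matrix-vector product or a constant number of $n\times n$ matrix inversions. To our knowledge, this is the first smoothed iteration bound below $\sqrt n$ for arbitrary constraint matrices. It requires more noise than [13,14], and it does not cover nondiagonal CQSDO.

A wide neighborhood allows a few complementarity products to be much larger than the average, and we use this freedom. After guessing which variable of each complementary pair is positive at the optimum, we give large weights to the pairs for which the guess is in doubt. The weights, and the $\infty$-norm estimate in Lemma 4.2, adapt the volumetric barrier technique of [5,6]. The new points are that the weights are defined relative to a guessed partition, and that the noise makes their sum small regardless of the rank of $A$.

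Section 2 rewrites the problem as a fixed-point equation. Section 3 describes the algorithm. Section 4 determines the step size, and Sect. 4.1 proves the iteration bound. Section 5 gives the lower bound for small neighborhoods, and Sect. 6 contains final remarks.

## 2 Preliminaries

Products, quotients and absolute values of vectors are componentwise. We write $e$ for the all-ones vector, $e_j$ for the unit vectors, and $\|y\|_W=(y^TWy)^{1/2}$. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ are the spectral, Frobenius and Schatten 1-norms, $\circ$ is the entrywise product, and $\mathrm{sv}_i$ is the $i$th largest singular value. We use the standard singular value inequalities of [15, Chap. 3]. The letter $C$ denotes absolute constants, and $n$ is assumed to exceed an absolute constant.

We work with the problem

$$x-s=K(x+s)+p,\qquad x,s\ge0,\qquad x^Ts=0,\qquad\text{where }\|K\|\le1. \tag{2.1}$$

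This is Minty's parametrization [16] of a monotone complementarity problem. For example, $s=Mx+q$ with $M+M^T\succeq0$ corresponds to $K=(I+M)^{-1}(I-M)$ and $p=-2(I+M)^{-1}q$. In terms of $z=x-s$, problem (2.1) reads $z=K|z|+p$. Our noise model is

$$p=p_0+\sigma g,\qquad g\sim N(0,I), \tag{2.2}$$

with $K$ and $p_0$ arbitrary.

**Lemma 2.1** *The optimality conditions of $(\mathrm P_\sigma)$, written for the slack $x+\sigma g'$ and its multiplier $s$, have the form (2.1). The matrix $K$ depends only on $A$ and $Q$. The vector $p$ has the law (2.2), with a random $p_0$ independent of $g$.*

*Proof* Let $P$ be the orthogonal projector onto $\ker A$, and put $K=2(I+PQP)^{-1}P-I$. This matrix is symmetric with spectrum in $[-1,1]$. The conditions $A\Delta x=0$ and $P(\Delta s-Q\Delta x)=0$ are equivalent to $\Delta x-\Delta s=K(\Delta x+\Delta s)$. Choose $\bar x$ with $A\bar x=b$, and let $\bar s=c+Q\bar x$. Then (2.1) holds with

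$$p=(I-K)(\bar x+\sigma g')-(I+K)(\bar s+\sigma g'').$$

This Gaussian vector has covariance $2\sigma^2(I+KK^T)\succeq\sigma^2I$, which gives the last claim. ∎

For $0<\lambda<1$, the map $z\mapsto(1-\lambda)K|z|+p$ is a contraction. We denote its fixed point by $z^\lambda$. For every $z$,

$$\|z-z^\lambda\|\le\lambda^{-1}\big\|z-(1-\lambda)K|z|-p\big\|. \tag{2.3}$$

**Lemma 2.2** *Let $(x^*,s^*)$ solve (2.1), with $\|x^*-s^*\|\le\sqrt n$. If $x,s\ge0$ and $x-s=(1-\lambda)K(x+s)+p$, then*

$$4\,(x^Ts-x^Ts^*-s^Tx^*)\ge\lambda\|x+s\|\big(\|x+s\|-2\sqrt n\big). \tag{2.4}$$

*In particular, $\|z^\lambda\|\le2\sqrt n$, and $x^Ts\le6n\lambda$ implies $\|x+s\|\le6\sqrt n$.*

*Proof* Put $\zeta=x+s$ and $\zeta^*=x^*+s^*$. The left-hand side of (2.4) equals

$$\|\zeta-\zeta^*\|^2-\|K(\zeta-\zeta^*-\lambda\zeta)\|^2\ \ge\ 2\lambda\zeta^T(\zeta-\zeta^*)-\lambda^2\|\zeta\|^2 .$$

Since $\|\zeta^*\|\le\sqrt n$, this proves (2.4). Both consequences follow because $x^Ts^*+s^Tx^*\ge0$. For the first, take $x$ and $s$ to be the positive and negative parts of $z^\lambda$. ∎

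## 3 Interior-Point Algorithm for Perturbed Problems

Let $0<\sigma\le1$, $0<\eta<1$ and $\kappa=\sigma\eta\ge n^{-1/10}$. The parameters of the algorithm are

$$L=\ln n,\qquad \rho=(n\kappa^{10})^{-2/33},\qquad \nu=n^{16/33}\kappa^{-5/33},\qquad \lambda_0=\frac{\kappa^5\rho^8}{L^7},\qquad \theta=\frac{c_0}{\nu}, \tag{3.1}$$

where $c_0>0$ is a small absolute constant. They satisfy

$$n^{-2/33}\le\rho\le1,\qquad \nu=\rho^{1/4}\sqrt n,\qquad \lambda_0=(L^7\nu)^{-1}\ge n^{-1}.$$

The algorithm first computes a diagonal sign matrix $\Sigma$, its guess for the optimal partition. Put $(u_j,v_j)=(x_j,s_j)$ if $\Sigma_{jj}=1$, and $(u_j,v_j)=(s_j,x_j)$ otherwise. The guess is that $v=0$ at the optimum. With $\hat K=\Sigma K$ and $\hat p=\Sigma p$, the residual of the regularized linear equations is

$$r=u-v-(1-\lambda)\hat K(u+v)-\hat p .$$

For $u>0$, $\mu>0$ and $U=\mathrm{Diag}(u)$, define

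$$B_\lambda=I-(1-\lambda)\hat K,\qquad M_\lambda=2B_\lambda^{-1}-I,\qquad N=\mu U^{-1}M_\lambda U^{-1},\qquad T=I-(I+N)^{-1}.$$

Let $\phi$ be the diagonal of $T$, and let $\Phi=\mathrm{Diag}(\phi)$.

**Lemma 3.1** *For every vector $y$,*

$$y^TNy\ge\lambda\mu\,\|B_\lambda^{-1}U^{-1}y\|^2. \tag{3.2}$$

*Hence $T$ is well defined. Moreover $\|T\|\le1$, $\|I-T\|\le1$, and*

$$\phi_j=\|Te_j\|^2+y^TNy\qquad\text{for } y=(I-T)e_j. \tag{3.3}$$

*Relations (3.2) and (3.3) also hold with $B_\lambda$ and $T$ transposed.*

*Proof* If $a=B_\lambda\zeta$, then $a^TM_\lambda a=\|\zeta\|^2-(1-\lambda)^2\|\hat K\zeta\|^2\ge\lambda\|\zeta\|^2$. This gives (3.2). For any $a$ and $y=(I-T)a$, we have $Ta=Ny$ and $a=y+Ta$. Thus

$$a^TTa=\|Ta\|^2+y^TNy,\qquad \|a\|^2\ge\|y\|^2+\|Ta\|^2.$$

The same argument applies to $\hat K^T$. ∎

The weights and the proximity measure are

$$w=\rho e+\phi,\qquad W=\mathrm{Diag}(w),\qquad \delta=\|uv/\mu-w\|_{W^{-1}} .$$

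Note that $\rho\le w_j\le2$. We follow the solutions of $r=0$, $v=\mu w/u$. With $H=W+2(\Phi-T\circ T^T)$, the Newton system for these equations is

$$\Delta u-M_\lambda\Delta v=-B_\lambda^{-1}r,\qquad \mu^{-1}U\Delta v+HU^{-1}\Delta u=w-uv/\mu . \tag{3.4}$$

To *center* means to take $\lceil\log_2L\rceil$ successive full steps (3.4), with $\mu$ and $\lambda$ fixed.

**Algorithm 1**

**Step 0 (Guess a partition).** Starting from $z=0$, repeat $z\leftarrow(1-\lambda_0)K|z|+p$ a total of $\lceil6L/\lambda_0\rceil$ times. Put $\Sigma=\mathrm{Diag}(\operatorname{sign}z)$.

**Step 1 (Initialize).** Put $\mu=n^{-6}$, $\lambda=\lambda_0$, $u=|z|$ and $v=\mu w/u$. Center.

**Step 2 (Follow the path).** Move $(\mu,\lambda)$ through the points

$$(n^{-6},\lambda_0)\ \to\ (\lambda_0/\rho,\lambda_0)\ \to\ (n^{-4}/\rho,n^{-4})\ \to\ (n^{-13},n^{-4})$$

along straight lines in logarithmic coordinates. Use $O(L/\theta)$ updates, each changing $\ln\mu$ and $\ln\lambda$ by at most $\theta$. Center after each update.

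**Step 3 (Terminate).** Recover $(x,s)$ from $(u,v)$, and put $\Sigma'=\mathrm{Diag}(\operatorname{sign}(x-s))$. Return the solution $z$ of $(I-K\Sigma')z=p$.

The algorithm reports failure if an operation is undefined. Throughout Step 2 we have $\rho\mu\le\lambda\le\lambda_0$, and $\lambda$ changes only while $\lambda=\rho\mu$.

We will see that the centered iterates satisfy the regularized linear equations and

$$x_js_j\ge\frac{x^Ts}{6n}\qquad\text{for all } j. \tag{3.5}$$

So they lie in the wide neighborhoods of [3,4] for the regularized problem, with threshold $1/6$. Individual products may exceed the average by a factor of order $1/\rho$.

## 4 Analysis and the Choice of the Step Size

The first two lemmas are deterministic. They reduce the choice of $\theta$ to a bound on the total weight $e^Tw$. The remaining three lemmas provide that bound.

**Lemma 4.1** *Regard $\phi$ as a function of $\lambda$ and of the vector $\ln(\mu/u^2)$. Let $\phi'$ and $\phi''$ be its first two derivatives when the latter vector moves in a direction $d$. Then:*

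1. *$\phi'=(\Phi-T\circ T^T)d$ and $|\phi'_j|\le2\phi_j\|d\|_\infty$. Moreover, $W\preceq H\preceq5W$.*
2. *$\|\phi'\|_{W^{-1}}\le2\|d\|_W$ and $\|\phi''\|_{W^{-1}}\le6\|d\|_\infty\|d\|_W$.*
3. *$|\partial\phi_j/\partial\ln\lambda|\le2\phi_j$.*

*Proof* Let $D=\mathrm{Diag}(d)$. The matrix $\tilde T=I-(I+\mu U^{-2}M_\lambda)^{-1}$ is diagonally similar to $T$, and its derivative is $(I-\tilde T)D\tilde T$. Diagonal similarity preserves the diagonals of products of $T$ and $D$. Therefore

$$\phi'_j=\phi_jd_j-(TDT)_{jj},\qquad \phi''_j=\phi'_jd_j-d_j(TDT)_{jj}-\big(TD(D-2TD)T\big)_{jj}.$$

By (3.3) and its transpose, $\sum_l|T_{jl}T_{lj}|\le\phi_j$. This bounds $|\phi_j'|$. By diagonal dominance it also gives $0\preceq\Phi-T\circ T^T\preceq2\Phi$, which proves part 1 and the first half of part 2.

For any matrix $Y$, we have $|(TDYT)_{jj}|\le\|Y\|\sqrt{\phi_j}\,\|DT^Te_j\|$. Hence

$$\sum_j\frac{(TDYT)_{jj}^2}{w_j}\le\|Y\|^2\sum_ld_l^2\|Te_l\|^2\le\|Y\|^2\|d\|_W^2 .$$

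Taking $Y=I$ and $Y=D-2TD$ gives the bound on $\phi''$.

Finally,

$$\partial T/\partial\lambda=-2\mu(I-T)U^{-1}B_\lambda^{-1}\hat KB_\lambda^{-1}U^{-1}(I-T).$$

By Lemma 3.1, both $B_\lambda^{-1}U^{-1}(I-T)e_j$ and its transposed analogue have squared norm at most $\phi_j/(\lambda\mu)$. This proves part 3. ∎

**Lemma 4.2** *There is an absolute constant $C_1\ge1$ with the following property. For $u>0$ and any $v$, put*

$$E=\delta+\frac{\|r\|}{\sqrt{\lambda\mu}},\qquad \omega=C_1\rho^{-1/4}E .$$

*System (3.4) has a unique solution, and $\|\Delta u/u\|_\infty\le\omega$. If $\omega\le1/10$, then after the full step we have $r^+=0$ and $\omega^+\le\omega^2$.*

*Proof* Put $h=\Delta u/u$, $f=u\Delta v/\mu$ and $\hat r=U^{-1}B_\lambda^{-1}r$. Then (3.4) becomes

$$h=Nf-\hat r,\qquad f+Hh=w-uv/\mu .$$

This system is nonsingular because $H^{-1}+N$ has a positive definite symmetric part. Its first equation gives $r^+=0$.

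Let $E_0=\|r\|/\sqrt{\lambda\mu}$. The transposed form of (3.2) shows that

$$|y^T\hat r|\le E_0\,(y^TNy)^{1/2}\qquad\text{for all }y. \tag{4.1}$$

In particular, $h^Tf=f^TNf-f^T\hat r\ge-E_0^2/4$. Taking the squared $H^{-1}$-norm of the second equation yields

$$\|h\|_H^2+\|f\|_{H^{-1}}^2\le\delta^2+E_0^2/2\le E^2 .$$

Thus $\|h\|\le E/\sqrt\rho$, $\|f\|\le\sqrt{10}\,E$ and $|h_j|\le E/\sqrt{w_j}$.

The first equation can also be written as $h=T(h+f)-(I-T)\hat r$. By (4.1) and the transposed form of (3.3),

$$|h_j|\le\sqrt{\phi_j}\,\big(\|h+f\|+E_0\big)\le CE\sqrt{w_j/\rho}.$$

Multiplying the two bounds on $|h_j|$ gives $\|h\|_\infty\le C\rho^{-1/4}E$.

Now let $G(h)=w\big(u(e+h)\big)/(e+h)$, where $w(\cdot)$ is the weight as a function of $u$. By Lemma 4.1, $G(0)=w$ and $G'(0)=-H$. For $\|h\|_\infty\le1/10$, the weights change by a bounded factor along the step. The second derivative of $G$ along the step is then a sum of boundedly rescaled terms of four types: $\phi''$ in a direction comparable to $h$, $\phi'$ in a direction comparable to $h^2$, $h\phi'$, and $wh^2$. Lemma 4.1 and Taylor's formula give

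$$\|G(h)-w+Hh\|_{W^{-1}}\le C\|h\|_\infty\|h\|_W .$$

Since $u^+v^+/\mu-w^+=(e+h)\big(w-Hh-G(h)\big)$, we obtain $\delta^+\le C\rho^{-1/4}E^2$. A sufficiently large $C_1$ completes the proof. ∎

We turn to the noise. In the next three lemmas, $\Sigma=\mathrm{Diag}(\operatorname{sign}z^{\lambda_0})$, $u^0=|z^{\lambda_0}|$ and $B=B_{\lambda_0}$, so that $Bu^0=\hat p$. We also put

$$k=\lfloor\rho n/L\rfloor,\qquad t=\lceil\rho n\rceil,\qquad \tau=\frac{\kappa\rho}{L},\qquad \tau_1=\frac{\kappa k}{8n},\qquad \tau_2=\frac{\kappa}{24n}.$$

**Lemma 4.3** *With probability at least $1-3\eta/4$, the following statements hold.*

1. *For $\lambda\in\{0,n^{-4},\lambda_0\}$, every solution of $z=(1-\lambda)K|z|+p$ has $\min_j|z_j|>\tau_2$.*
2. *At most $k$ coordinates of $u^0$ are at most $\tau_1$.*
3. *If $\|u^0\|\le2\sqrt n$, then $\|B^{-1}\|_F^2\le12n/(\kappa\lambda_0)$.*

*Proof* Fix $\lambda$ and $j$. Consider solutions for two vectors $p$ that differ only in coordinate $j$. Their differences satisfy $\|\Delta z-\Delta p\|\le\|\Delta z\|$, so $|\Delta p_j|\le2|\Delta z_j|$. Once the other coordinates of $p$ are fixed, a solution with $|z_j|\le a$ can therefore exist only for $p_j$ in an interval of length $4a$. This has probability at most $2a/\sigma$. By a union bound and by Markov's inequality, statements 1 and 2 each fail with probability at most $\eta/4$.

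The map $p\mapsto z^{\lambda_0}$ is a piecewise linear homeomorphism. Its Jacobian is $J=\Sigma B^{-1}\Sigma$ almost everywhere, and $J+J^T\succeq0$. Let $\Pi$ be the projection onto the ball of radius $3\sqrt n$. Its Jacobian $\Pi'$ is symmetric positive semidefinite and equals $I$ inside the ball.

Gaussian integration by parts [17] states that $\mathbb E\operatorname{div}\Psi(g)=\mathbb E\,g^T\Psi(g)$ for Lipschitz maps $\Psi$. It gives

$$\mathbb E\big[\mathbf 1_{\{\|u^0\|\le2\sqrt n\}}\operatorname{Tr}B^{-1}\big]\le\mathbb E\operatorname{Tr}(\Pi'J)=\sigma^{-1}\,\mathbb E\,g^T\Pi(z^{\lambda_0})\le3n/\sigma .$$

Applying $y^TBy\ge\lambda_0\|y\|^2$ to the columns of $B^{-1}$ shows that $\lambda_0\|B^{-1}\|_F^2\le\operatorname{Tr}B^{-1}$. By Markov's inequality, statement 3 fails with probability at most $\eta/4$. ∎

The iterates may move far from $u^0$ along directions in which $B$ is nearly singular. The next lemma shows that such a move cannot make many coordinates small at once.

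For each sign matrix $\Sigma$, fix a best rank-$k$ approximation $Y_\Sigma$ of $B^{-1}$. For an index set $\mathcal E$, define

$$V(\Sigma,\mathcal E)=\operatorname{range}Y_\Sigma+B^{-1}(I+\hat K)\operatorname{span}\{e_j:j\in\mathcal E\}.$$

A subscript $\mathcal J$ denotes restriction to the coordinates in $\mathcal J$.

**Lemma 4.4** *With probability at least $1-5/n$, all sets with $|\mathcal E|\le2k$ and $|\mathcal J|=t$ satisfy*

$$\operatorname{dist}\big(u^0_{\mathcal J},\,V(\Sigma,\mathcal E)_{\mathcal J}\big)>2\tau\sqrt t. \tag{4.2}$$

*Proof* Put $F_\Sigma=\Sigma-(1-\lambda_0)K$. Since $p=F_\Sigma u^0$, the pair $(\Sigma,u^0)$ has density

$$\psi_\Sigma(u)=|\det F_\Sigma|\,(2\pi\sigma^2)^{-n/2}\exp\Big(-\frac{\|F_\Sigma u-p_0\|^2}{2\sigma^2}\Big),\qquad u>0 .$$

Let $\mathcal G$ be the event that $\|g\|_\infty$ and $\|K^Tg\|_\infty$ are at most $2\sqrt L$. It fails with probability at most $4/n$. On $\mathcal G$, we have $\|F_\Sigma^Tg\|_\infty\le4\sqrt L$ whatever $\Sigma$ is.

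Fix $\mathcal E$ and $\mathcal J$. Let $\beta=\sigma/\sqrt L$, and let $y$ be uniform on $[0,\beta]^{\mathcal J}$ and zero elsewhere. The shift $u\mapsto u+y$ preserves positivity. At points of $\mathcal G$,

$$\frac{\psi_\Sigma(u+y)}{\psi_\Sigma(u)}=\exp\Big(-\frac{g^TF_\Sigma y}{\sigma}-\frac{\|F_\Sigma y\|^2}{2\sigma^2}\Big)\ge \exp(-6t).$$

Average over $y$ and substitute $u'=u+y$. The probability that $\mathcal G$ holds and (4.2) fails is then at most

$$\exp(6t)\sum_\Sigma\int_{u'>0}\psi_\Sigma(u')\ \mathbb P_y\Big\{\operatorname{dist}\big((u'-y)_{\mathcal J},V(\Sigma,\mathcal E)_{\mathcal J}\big)\le2\tau\sqrt t\Big\}\,du'. \tag{4.3}$$

The subspace in (4.3) has codimension at least $\ell=t-3k\ge t/2$. The density of $y_{\mathcal J}$ is at most $C^t$ times that of $N(0,\beta^2I_t)$. Project onto $\ell$ directions orthogonal to the subspace. Bounding the projected Gaussian density by its maximum and multiplying by the volume of a ball of radius $2\tau\sqrt t$, we find that the inner probability is at most

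$$C^t(5\tau/\beta)^{\ell}\le C^t\big(5\rho/\sqrt L\big)^{t-3k}\le C^t\,n^{3k}\big(5\rho/\sqrt L\big)^t .$$

The densities $\psi_\Sigma$ have total mass one, and $n^{3k}\le\exp(3t)$. So (4.3) is at most $(C\rho/\sqrt L)^t$.

There are at most $(3/\rho)^t$ choices of $\mathcal J$ and at most $n^{3k}$ choices of $\mathcal E$. The union bound is $(C/\sqrt L)^t\le1/n$. ∎

The following lemma is the central estimate. It holds simultaneously for all points that the algorithm may visit.

**Lemma 4.5** *Suppose that the conclusions of Lemmas 4.3 and 4.4 hold and that (2.1) has a solution with $\|x^*-s^*\|\le\sqrt n$. Let $\rho\mu\le\lambda\le\lambda_0$. If $u,v>0$, $r=0$ and $u^Tv\le6n\lambda$, then $e^Tw\le5\rho n$.*

*Proof* We first show that $v$ is nearly sparse. Put $\zeta=u+v$. Lemma 2.2 gives $\|\zeta\|\le6\sqrt n$ and $\|u^0\|\le2\sqrt n$. Since

$$u-v-u^0=\hat K(\zeta-u^0+\lambda_0u^0-\lambda\zeta),$$

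we have

$$4v^T(u-u^0)=\|\zeta-u^0\|^2-\|u-v-u^0\|^2\ge-C\lambda_0n .$$

Hence $v^Tu^0\le C\lambda_0n$. The coordinates $v_j$ with $u^0_j>\tau_1$ therefore have sum at most $C\lambda_0n/\tau_1$.

Let $\mathcal E$ consist of the indices of the $k$ largest of these coordinates, together with all $j$ such that $u_j^0\le\tau_1$. Then $|\mathcal E|\le2k$. Write $v=v'+v''$, where $v'$ is supported on $\mathcal E$ and $v''$ on its complement. Then $\|v''\|\le C\lambda_0n/(\tau_1\sqrt k)$.

Next we show that few coordinates of $u$ are small. The equation $r=0$ gives

$$B(u-u^0)=(I+\hat K)v'+a,\qquad a=(I+\hat K)v''-\lambda\hat Kv+(\lambda_0-\lambda)\hat Ku .$$

By the preceding bounds and Lemma 4.3,

$$\|a\|\le\frac{C\lambda_0L^{3/2}\sqrt n}{\kappa\rho^{3/2}},\qquad \|B^{-1}-Y_\Sigma\|\le\frac{\|B^{-1}\|_F}{\sqrt k}\le C\Big(\frac{L}{\kappa\rho\lambda_0}\Big)^{1/2}. \tag{4.4}$$

The distance from $u-u^0$ to $V(\Sigma,\mathcal E)$ is at most the product of these two bounds. By (3.1), that product is

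$$CL^{-3/2}\kappa\rho^2\sqrt n\le\tau\sqrt t .$$

If $u_j\le\tau$ on a set $\mathcal J$ of size $t$, the distance in (4.2) would be at most $2\tau\sqrt t$. Thus fewer than $t$ coordinates of $u$ are at most $\tau$.

Finally we bound $\operatorname{Tr}T$. We have $\|B_\lambda-B\|\le\lambda_0$, and (4.4) gives $\lambda_0\,\mathrm{sv}_{k+1}(B^{-1})\le1/2$. By Weyl's inequality, $\mathrm{sv}_i(B_\lambda^{-1})\le2\,\mathrm{sv}_i(B^{-1})$ for $i>k$. So $M_\lambda$ is the sum of a matrix of rank at most $k$ and a matrix of Schatten 1-norm at most

$$4\sqrt n\,\|B^{-1}\|_F+n\le Cn(\kappa\lambda_0)^{-1/2}.$$

Separating also the rows and columns with $u_j\le\tau$, we obtain $N=N_1+N_2$, where $\operatorname{rank}N_1\le2t+k$ and

$$\|N_2\|_1\le\frac{\lambda_0}{\rho\tau^2}\cdot\frac{Cn}{\sqrt{\kappa\lambda_0}}=\frac{C\rho n}{L^{3/2}} .$$

Since $T=N(I-T)$, Lemma 3.1 gives $\mathrm{sv}_i(T)\le\min\{1,\mathrm{sv}_i(N)\}$. It follows that

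$$\operatorname{Tr}T\le2t+k+\|N_2\|_1\le4\rho n,$$

and so $e^Tw=\rho n+\operatorname{Tr}T\le5\rho n$. ∎

### 4.1 Iteration Bound

**Theorem 4.1** *Let $n$ exceed an absolute constant. Let $K$ with $\|K\|\le1$ and $p_0$ be arbitrary, and let $p$ be given by (2.2). Assume $0<\sigma\le1$, $0<\eta<1$ and $\kappa=\sigma\eta\ge n^{-1/10}$. The following holds with probability at least $1-\eta$.*

*If (2.1) has a solution with $\|x^*-s^*\|\le\sqrt n$, then Algorithm 1, run in exact real arithmetic, returns $z^*=x^*-s^*$. With $\nu=n^{16/33}\kappa^{-5/33}$, it uses $O(\nu\log^8n)$ matrix-vector products and $O(\nu\log n\log\log n)$ Newton steps. All centered iterates satisfy (3.5).*

*Proof* The operation counts follow from (3.1). The conclusions of Lemmas 4.3 and 4.4 hold with probability at least $1-3\eta/4-5/n\ge1-\eta$. Assume that they hold and that the stated solution exists.

*Centering.* Suppose that a centering starts with

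$$\omega\le1/100,\qquad e^Tw\le5.1\,\rho n. \tag{4.5}$$

By Lemma 4.2, it ends with $u>0$, $r=0$ and $\delta\le100^{-L}\le1/n$. The numbers $\|\Delta u/u\|_\infty$ have sum below $0.011$. By Lemma 4.1, each $\ln w_j$ changes by less than $0.05$, so at the end $e^Tw\le5.5\rho n$. Moreover,

$$\Big|\frac{u_jv_j}{\mu w_j}-1\Big|\le\frac{\delta}{\sqrt\rho}\le\frac1{12}. \tag{4.6}$$

Thus $v>0$ and $u^Tv\le6\rho n\mu\le6n\lambda$. Lemma 4.5 now improves the weight bound, and the centering ends with

$$r=0,\qquad\delta\le1/n,\qquad e^Tw\le5\rho n. \tag{4.7}$$

Together with (4.6) and $w\ge\rho e$, this implies (3.5). It remains to verify (4.5) before each centering and to check the output.

*Initialization.* Step 0 gives $\|z-z^{\lambda_0}\|\le2\sqrt n\,n^{-6}\le n^{-5}$. Hence it finds the signs of $z^{\lambda_0}$, and $u\ge\tau_2e/2$. In Step 1 we have $\delta=0$ and $\|v\|=O(n^{-4.4})$. Therefore

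$$\|r\|\le2n^{-5}+2\|v\|=O(n^{-4.4}).$$

Since $\sqrt{\lambda_0\mu}\ge n^{-3.5}$, we get $\omega=o(1)$. Also $\|M_{\lambda_0}\|\le3/\lambda_0$, so $\operatorname{Tr}T\le n\|N\|=o(1)$. Thus (4.5) holds.

*Updates.* Suppose that (4.7) holds and that $(\mu,\lambda)$ is updated. By Lemma 4.1, each $\ln w_j$ changes by at most $4\theta$. Hence $e^Tw\le5.1\rho n$ after the update, and

$$\delta\le2/n+C\theta\sqrt{\rho n}.$$

If $\lambda$ is unchanged, then $r=0$. Otherwise $\lambda=\rho\mu$, and Lemma 2.2 gives

$$\frac{\|r\|}{\sqrt{\lambda\mu}}\le C\theta\sqrt{\lambda/\mu}\,\|u+v\|\le C\theta\sqrt{\rho n}.$$

In both cases $\omega\le o(1)+C\theta\rho^{1/4}\sqrt n=o(1)+Cc_0$. So (4.5) holds for small $c_0$.

*Termination.* At the end, $\lambda=n^{-4}$ and $x^Ts\le6n^{-12}$. For $z=x-s$,

$$\big\|x+s-|z|\big\|=2\|\min(x,s)\|\le2\sqrt{x^Ts}\le5n^{-6}.$$

By (2.3), $\|z-z^\lambda\|\le5n^{-2}<\tau_2$. So $z$ and $z^\lambda$ have the same signs.

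Apply (2.4) to the positive and negative parts of $z^\lambda$. It gives

$$\sum_{j:\ z^\lambda_jz^*_j<0}|z_j^\lambda||z_j^*|\le\lambda n/4<\tau_2^2 .$$

Each term would exceed $\tau_2^2$, so the sum is empty. Thus $\Sigma'$ is the sign matrix of $z^*$, and $(I-K\Sigma')z^*=p$.

If $I-K\Sigma'$ were singular, we could move from $z^*$ along a null direction until a coordinate first vanished. This would give a solution contradicting Lemma 4.3. Hence Step 3 returns $z^*$. ∎

**Corollary 4.1** *Let $A,b,c,Q$ be as in (P). Let $R\ge\sigma$ and $\eta\in(0,1)$ satisfy $\sigma\eta/R\ge n^{-1/10}$, and let $n$ exceed an absolute constant. With probability at least $1-\eta$, if $(\mathrm P_\sigma)$ has an optimal solution $x^*$ and multiplier $s^*$ with $\|x^*+\sigma g'\|^2+\|s^*\|^2\le nR^2$, then they are found exactly in*

$$\widetilde O\Big(n^{16/33}\big(R/(\sigma\eta)\big)^{5/33}\Big)$$

*steps. Each step needs at most a constant number of multiplications and inversions of matrices of order at most $n$.*

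*Proof* Use Lemma 2.1, condition on $p_0$, and apply Theorem 4.1 to $p/R$. Forming $K$, forming $T$ and $H$, and solving (3.4) each take a constant number of such operations. ∎

## 5 A Lower Bound for Small Neighborhoods

The noise alone does not shorten the ordinary central path. Worst-case lower bounds for that path go back to the redundant Klee–Minty cubes of Deza et al. [18]. The example below uses repeated folding, as in [19], and survives noise of constant size.

**Proposition 5.1** *Let $0<\sigma\le1$ and $1\le\Gamma\le\sqrt n$. There are $K$ and $p_0$ such that the following holds with probability tending to one as $n\to\infty$. Problem (2.1)–(2.2) has a solution of norm $O(\sqrt n)$. Every polygonal path of feasible points with $xs\le\Gamma e$, leading from the central point $xs=e$ to a point with $x^Ts\le n/100$, has $\Omega\big(\sqrt n/(\sqrt\Gamma\log n)\big)$ segments.*

*Proof* Put $a=2\sqrt n$, and let $d$ be the largest integer with $a2^{-d}\ge20\sqrt\Gamma L$. Then $d+1\le L$. Index the coordinates by $0,\dots,n-1$. With $z=x-s$ and $\zeta=x+s$, take the equations

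$$z_0=n^{-1/2}\sum_{j>d}\zeta_j+\sigma g_0,\qquad z_i=\zeta_{i-1}-a2^{-i}+\sigma g_i\ \ (1\le i\le d),\qquad z_j=\sigma g_j\ \ (j>d).$$

The rows of $K$ have disjoint supports and norm at most one, so $\|K\|\le1$. Since $\zeta_j=(z_j^2+4x_js_j)^{1/2}$, the system can be solved successively for any prescribed products $xs\ge0$.

With probability tending to one, $\sum_{i\le d}|g_i|\le2L$, $\sum_j|g_j|\le n$ and $\|g\|\le2\sqrt n$. Then $z_0\ge1.9\sqrt n$ at the start of the path. At its end, the bound $\zeta_j\le|z_j|+2\sqrt{x_js_j}$ gives $z_0\le1.3\sqrt n$.

Define $y_0=z_0$ and $y_i=|y_{i-1}|-a2^{-i}$. Along the path,

$$|z_i-y_i|\le2d\sqrt\Gamma+2L\le4\sqrt\Gamma L .$$

As a function of $z_0\in[-a,a]$, the number $y_d$ is a sawtooth with slopes $\pm1$ and extreme values $\pm a2^{-d}$. Consecutive extreme points are less than $80\sqrt\Gamma L$ apart, and at each of them $z_d$ has the sign of $y_d$. Hence $z_d$ changes sign $\Omega\big(\sqrt n/(\sqrt\Gamma L)\big)$ times along the path. It can do so at most once on each segment.

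At the solution, $|z_0|\le a$ and $|z_i|\le a2^{-i}+2L$ for $1\le i\le d$. So its norm is $O(\sqrt n)$. ∎

For constant $\Gamma$, this covers feasible methods that start at this central point, do not increase the gap, and keep their steps in a small neighborhood. For constant $\sigma$ and $\eta$, Theorem 4.1 applies to the same instances after scaling by a constant.

## 6 Concluding Remarks

We have shown that Gaussian perturbation of the costs and bounds reduces the iteration exponent for linear and convex quadratic optimization from $1/2$ to $16/33$. This holds for all $A$ and $Q$ when the failure probability is fixed and the noise is a fixed fraction of the root-mean-square size of the solution. A polynomial gain remains as long as $\kappa\ge n^{-\gamma}$ with a fixed $\gamma<1/10$.

The result is asymptotic and concerns the number of iterations. We make no claim about sequential running time or practical performance, and we have not optimized the exponent. The extension to nondiagonal CQSDO remains open. Our exchange of complementary variables uses the piecewise linearity of $z\mapsto|z|$, which fails for symmetric matrices.

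## References

[1] Renegar, J.: A polynomial-time algorithm, based on Newton's method, for linear programming. Math. Program. **40**, 59–93 (1988)

[2] Kojima, M., Mizuno, S., Yoshise, A.: A polynomial-time algorithm for a class of linear complementarity problems. Math. Program. **44**, 1–26 (1989)

[3] Ai, W., Zhang, S.: An $O(\sqrt nL)$ iteration primal-dual path-following method, based on wide neighborhoods and large updates, for monotone LCP. SIAM J. Optim. **16**, 400–417 (2005)

[4] Pirhaji, M., Zangiabadi, M., Mansouri, H., Nakhaei, A., Shojaeifard, A.: A wide neighborhood interior-point algorithm for convex quadratic semidefinite optimization. J. Oper. Res. Soc. China (published online 2018)

[5] Vaidya, P.M., Atkinson, D.S.: A technique for bounding the number of iterations in path following algorithms. In: Complexity in Numerical Optimization. World Scientific (1993)

[6] Anstreicher, K.M.: Volumetric path following algorithms for linear programming. Math. Program. **76**, 245–263 (1997)

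[7] Lee, Y.T., Sidford, A.: Solving linear programs with $\widetilde O(\sqrt{\mathrm{rank}})$ linear system solves. arXiv:1910.08033 (2019)

[8] Song, Z., Zhang, R.: A matrix Lee-Sidford barrier and faster semidefinite programming. arXiv:2611.30757 (2026)

[9] Mądry, A.: Navigating central path with electrical flows: from flows to matchings, and back. In: Proc. FOCS (2013)

[10] Vladu, A.: Breaking the barrier of self-concordant barriers: faster interior point methods for M-matrices. In: Proc. STOC (2025)

[11] Ye, Y.: Toward probabilistic analysis of interior-point algorithms for linear programming. Math. Oper. Res. **19**, 38–52 (1994)

[12] Anstreicher, K.M., Ji, J., Potra, F.A., Ye, Y.: Probabilistic analysis of an infeasible-interior-point algorithm for linear programming. Math. Oper. Res. **24**, 176–192 (1999)

[13] Spielman, D.A., Teng, S.-H.: Smoothed analysis of termination of linear programming algorithms. Math. Program. **97**, 375–404 (2003)

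[14] Dunagan, J., Spielman, D.A., Teng, S.-H.: Smoothed analysis of interior-point algorithms: condition number. arXiv:cs/0302011 (2003)

[15] Horn, R.A., Johnson, C.R.: Topics in Matrix Analysis. Cambridge University Press (1991)

[16] Minty, G.J.: Monotone (nonlinear) operators in Hilbert space. Duke Math. J. **29**, 341–346 (1962)

[17] Stein, C.M.: Estimation of the mean of a multivariate normal distribution. Ann. Statist. **9**, 1135–1151 (1981)

[18] Deza, A., Nematollahi, E., Terlaky, T.: How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds. Math. Program. **113**, 1–14 (2008)

[19] Telgarsky, M.: Benefits of depth in neural networks. In: Proc. COLT (2016)
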